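# The Statistical Value of Independence in High-dimensional Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Summary:** Independence between the latent label and the predictor is known to speed up the fitting of mixed linear regression. We ask how much it is worth statistically. We assume Gaussian predictors, Gaussian noise of known variance, bounded and jointly $s$-sparse coefficients, marginal weights bounded below, and $s\log(ep/s)\le n\le p$. Put $r=s\log(ep/s)/n$. For two components at distance of order $\Delta$, with membership probabilities within $\gamma$ of constant, we determine the minimax rate up to constants. Dependence adds exactly the term $\min\{(\gamma\Delta r)^{1/3},\sqrt r/\Delta^2\}$, which creates an intermediate regime where separating the components makes estimation harder. This term disappears under the common-covariance identity used by the fast group-penalized EM algorithm. For a fixed number $K\ge3$ of unseparated components and isotropic predictors, independence permits error $r^{1/4}+n^{-1/(4K)}$, whereas any fixed $\gamma>0$ forces error of order at least $r^{3/(K+11)}$. For $K\ge6$, a lower bound $r^{3/(K+9)}$ holds even under the common-covariance identity.

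**Key words:** Finite mixture model; Method of moments; Minimax lower bound; Mixture of experts; Sparsity.

## 1. Introduction

In mixed linear regression (MLR), an unobserved label $W$ determines which of $K$ linear models generates the response. Wang et al. (2024) observed that, when $W$ is independent of the predictor $X$, all components can share one covariance matrix in the M-step. Their fast group-penalized EM (FGEM) algorithm comes with an error bound of order $\log(n)\sqrt{s\log(p)/n}$ for two well-separated components and a good initial value. Zhang et al. (2020) and Wang et al. (2023) give related guarantees. Wang et al. (2024) also examine mild violations of independence by simulation and suggest predictor-dependent weights as an extension. We study how accurate any such extension can be.

Minimax theory at small separation has concentrated on independent labels. For two balanced components without sparsity, Chen et al. (2014) found the phases $\sqrt{p/n}$, $\sqrt{p/n}/\Delta$ and $(p/n)^{1/4}$, up to logarithms. Kwon et al. (2021) analyzed EM across these phases in the symmetric model. For Gaussian location mixtures, Doss et al. (2023) obtained the rate $(p/n)^{1/4}+n^{-1/(4K-2)}$, building on Heinrich and Kahn (2018) and Wu and Yang (2020). In that rate, the exponent attached to the dimension does not deteriorate with $K$.

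For predictor-dependent weights, Huang and Yao (2012) treat smooth weight functions in fixed dimension, and Kitamura and Laage (2018) study identification with unrestricted weights. Nguyen et al. (2023) derive estimation rates for softmax weights, and Candocia et al. (2026) analyze gradient EM for well-separated Gaussian gates. To our knowledge, no earlier result gives the minimax cost of dependence jointly in the dimension, the separation and the size of the violation.

We determine this cost for two components, in the sparse Gaussian model specified below. Dependent weights can hide a common shift of the two regression functions everywhere except near their crossing, and this produces a cube-root rate. With more components, the weights can also hide a variance, and the exponent attached to the dimension falls to order $1/K$. The covariance identity behind FGEM preserves the full minimax benefit of independence for $K=2$, but not for $K\ge6$.

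Section 2 introduces the model and an estimator. Section 3 states the results, Section 4 describes the hard examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Method

### 2.1 *Background on the MLR model and the pooled M-step*

We observe $n$ independent copies of $(X,Y)$, where
$$Y=\mu+\epsilon,\qquad \mu=\beta_W^TX,\qquad X\sim N(0,\Sigma),\qquad \epsilon\sim N(0,1),\tag{1}$$
and $\epsilon$ is independent of $(X,W)$. The *gates* $g_k(x)=\Pr(W=k\mid X=x)$ are unknown measurable functions, with means $\omega_k=\Pr(W=k)$. We measure dependence by a number $\gamma\in[0,1]$ such that
$$|g_k(x)-\omega_k|\le\gamma\quad\text{for all }x,k.\tag{2}$$
Thus $\gamma=0$ is independence, and $\gamma=1$ is no restriction. The pooled M-step of FGEM uses only the following consequence of independence:
$$E(XX^T\mid W=k)=\Sigma\quad\text{for all }k.\tag{3}$$

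Without (3), that step is biased. Whatever weights the E-step supplies, the unpenalized population update satisfies $\sum_k\omega_k^+\beta_k^+=\Sigma^{-1}E(XY)$. Take $\Sigma=I$, $\beta_1=-\beta_2=\Delta e_1/2$ and $g_1(x)=1/2+\gamma\,\mathrm{sign}(x_1x_2)$, with $\gamma\le1/2$. Then $E(X_2Y)=2\gamma\Delta/\pi$, so every such update has error at least $2\gamma\Delta/\pi$.

### 2.2 *Moment restrictions that remain valid under dependence*

Let $K=2$. For a candidate $b=(b_1,b_2)$, put $\delta_b=b_1-b_2$, $\bar b=(b_1+b_2)/2$ and $R_b=Y-\bar b^TX$. Define
$$q_b=R_b^2-1-(\delta_b^TX)^2/4,\qquad G_b=R_b^3-3R_b-R_b(\delta_b^TX)^2/4.$$
Then
$$\begin{aligned}E(q_b\mid X,W)&=(\mu-b_1^TX)(\mu-b_2^TX),\\ E(G_b\mid X,W)&=(\mu-b_1^TX)(\mu-b_2^TX)(\mu-\bar b^TX).\end{aligned}\tag{4}$$
Both vanish at $b=\beta$ for every gate. Products of residuals were used by Vidal et al. (2003) and Chen et al. (2014), and the Hermite correction for noise is classical (Lindsay, 1989).

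Our third restriction is local. Where the two regression functions nearly agree, the gate has little effect on $E(Y\mid X)$. Set
$$d=s\log(ep/s),\qquad r=d/n,\qquad \xi=\max\{\sqrt r,(\gamma\Delta r)^{1/3}\},\qquad\zeta=r/\xi^2.$$
Let $S_b=\{x:|\delta_b^Tx|\le\zeta\Delta\}$ if $\zeta<1$, and $S_b=\mathbb R^p$ if $\zeta=1$.

### 2.3 *A rate-optimal estimator*

Fix a norm bound $M_b$. Let $\mathcal B$ contain the pairs $b$ with joint support of size at most $s$, with $\|b_k\|\le M_b$, and with $\Delta\le\|\delta_b\|\le2\Delta$. Let $\mathcal H$ contain the sets $\{x:v^Tx\ge t\}$ with $2s$-sparse $v$, including $\mathbb R^p$. Let $\mathcal V$ contain the $2s$-sparse unit vectors.

Divide the first half of the sample into $N$ equal blocks, discarding any remainder. Here $N$ is the first odd integer above $C_0d$. Write $\hat Ef$ for the median of the block averages of $f$, and $\bar Ef$ for its average over the second half. The constants $C_0,A_1,A_2$ are taken large enough, in that order.

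**Algorithm 1.**

1. If $\Delta<r^{1/4}$, return $(v,v)$, where $v$ is $s$-sparse, $\|v\|\le M_b$, and
$$\sup_{u\in\mathcal V}|\hat E\{(Y-v^TX)u^TX\}|\le A_1(\sqrt r+\Delta).$$
2. Otherwise, choose a pilot $\tilde b\in\mathcal B$ satisfying (5) below. Put $\tilde A=\{x:\delta_{\tilde b}^Tx\ge0\}$.
3. Return any $b\in\mathcal B$ that satisfies, for some $w\in[0,1]$,
$$\sup_{A\in\mathcal H}\max\{|\hat E(q_b1_A)|,\ |\hat E(G_b1_A)|\}\le A_1\sqrt r,\tag{5}$$
$$\sup_{u\in\mathcal V}\big|\hat E[\{Y-wb_1^TX-(1-w)b_2^TX\}\,u^TX\,1_{S_b}]\big|\le A_1\xi\zeta,\tag{6}$$
$$\big|\bar E(G_{\tilde b}1_{\tilde A})+\hat E\{(G_b-G_{\tilde b})1_{\tilde A}\}\big|\le A_2(n^{-1/2}+\Delta\sqrt r).\tag{7}$$

Return zero if a step is infeasible or the blocks are empty. The constraints are semialgebraic, so the choices can be made measurably. The algorithm uses $s$, $\Delta$ and $\gamma$, but not $\Sigma$ or the gates.

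## 3. Theory

We write $\|\cdot\|$ for the Euclidean norm. The loss $L(b,\beta)$ is the Hausdorff distance between $\{b_1,\dots,b_K\}$ and $\{\beta_1,\dots,\beta_K\}$. For $K=2$, it is the larger coefficient error under the better labeling. The minimax risk of a class $\mathcal P$ is
$$\mathcal R(\mathcal P)=\inf\Big\{t:\ \inf_{\hat\beta}\sup_{P\in\mathcal P}P\{L(\hat\beta,\beta)>t\}\le0.1\Big\}.$$
We use three conditions.

- **(C1)** The eigenvalues of $\Sigma$ lie in $[M_1,M_2]$, where $0<M_1\le1\le M_2$.
- **(C2)** The $\beta_k$ have joint support of size at most $s$. Also $\|\beta_k\|\le M_b$ and $\omega_k\ge c_w$, where $M_b\ge1$ and $0<c_w<1/K$.
- **(C3)** $s\ge2K$, $p\ge4s$ and $d\le n\le p$.

Conditions (C1) and (C2) follow the setting of Wang et al. (2024). Only the marginal weights are bounded below, so a gate may vanish on part of the predictor space. Condition (C3) specifies the high-dimensional regime. Unless stated otherwise, constants depend only on $K,M_1,M_2,M_b,c_w$.

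Let $\mathcal P(\Delta,\gamma)$ contain the two-component models (1) satisfying (2), (C1), (C2) and $\Delta\le\|\beta_1-\beta_2\|\le2\Delta$. A superscript "pool" denotes the subclass that also satisfies (3).

**THEOREM 1:** *Assume (C3), and put*
$$\psi_0=\sqrt r+\min\Big\{\Delta,\ \frac{\sqrt r}{\Delta}+\frac1{\sqrt n\,\Delta^2}\Big\}.$$
*Uniformly over $0<\Delta\le M_b$ and $0\le\gamma\le1$,*
$$\mathcal R\{\mathcal P(\Delta,\gamma)\}\asymp\psi_0+\min\Big\{(\gamma\Delta r)^{1/3},\ \frac{\sqrt r}{\Delta^2}\Big\},\qquad \mathcal R\{\mathcal P^{\rm pool}(\Delta,\gamma)\}\asymp\psi_0.$$
*Algorithm 1 attains the first rate. Run with $\gamma=0$, it attains the second.*

The benchmark $\psi_0$ combines the phases of Chen et al. (2014) with the familiar scalar cost of an unknown weight. The new conclusions are the exact additional cost of dependence and its disappearance under (3).

When $d\ge n^{1/3}$, the term $1/(\sqrt n\Delta^2)$ can be dropped, and the rates are as follows.

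| Separation | Independence, or only (3) | Unrestricted dependence |
|---|---|---|
| $\Delta\le r^{1/4}$ | $\sqrt r+\Delta$ | $\sqrt r+\Delta$ |
| $r^{1/4}\le\Delta\le r^{1/8}$ | $\sqrt r/\Delta$ | $\sqrt r/\Delta$ |
| $r^{1/8}\le\Delta\le r^{1/14}$ | $\sqrt r/\Delta$ | $(\Delta r)^{1/3}$ |
| $r^{1/14}\le\Delta\le1$ | $\sqrt r/\Delta$ | $\sqrt r/\Delta^2$ |

The last column has a second peak. In the third row, the risk rises from $r^{3/8}$ to $r^{5/14}$ as the components move apart. For general $\gamma$, still with $d\ge n^{1/3}$, maximizing the ratio of the two rates gives
$$\sup_{0<\Delta\le M_b}\frac{\mathcal R\{\mathcal P(\Delta,\gamma)\}}{\mathcal R\{\mathcal P(\Delta,0)\}}\asymp1+\Big\{\frac{\gamma^2n}{s\log(ep/s)}\Big\}^{1/14}.$$
At a fixed separation, the ratio is bounded.

For more components, let $\mathcal Q_K(\gamma)$ contain the models satisfying (1), (2) and (C2), with $\Sigma=I$ and no separation condition.

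**THEOREM 2:** *Assume (C3), and fix $K\ge3$ and $\gamma\in(0,1]$. There are constants $C$ and $c_\gamma>0$, the latter depending also on $\gamma$, such that:*

*(a) $\mathcal R\{\mathcal Q_K(0)\}\le C(r^{1/4}+n^{-1/(4K)})$;*

*(b) $c_\gamma r^{3/(K+11)}\le\mathcal R\{\mathcal Q_K(\gamma)\}\le Cr^{1/(4K)}$;*

*(c) if $K\ge6$, then $\mathcal R\{\mathcal Q_K^{\rm pool}(\gamma)\}\ge c_\gamma r^{3/(K+9)}$. This holds even if it is known that $\omega_k=1/K$ and $E(X\mid W)=0$.*

Suppose that $r\to0$ and $d\ge n^{1-1/K}$. Independent labels then allow error $O(r^{1/4})$ for every fixed $K$. An arbitrarily small fixed amount of dependence reduces the exponent to order $1/K$.

## 4. Examples

### 4.1 *A gate that hides a shift*

Let $D=\Delta x_1/2$ and $H=\tau u^Tx$, where $u\perp e_1$ is a unit vector. Consider the regression functions $H+D$ and $H-D$, with
$$g_1(x)=\frac12-\frac{H}{2D}\,1\{|H|\le\gamma|D|\}.\tag{8}$$
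Where the indicator equals one, $\mu$ has conditional mean $0$ and variance $D^2-H^2$. To first order, the shift appears only from the third moment on, and contributes $\tau^2\Delta^4$ to the Kullback–Leibler divergence. The remaining region surrounds the crossing and contributes $\tau^3/(\gamma\Delta)$. Equating each contribution with $r$ gives the two new terms in Theorem 1.

### 4.2 *Additional components that hide a variance*

Two nearby regression functions $\pm\tau u^Tx$ reveal $u$ through their conditional variance. If other components are present, small changes in their gates can cancel this variance and many higher moments. The cancellation fails only where all regression functions are close together. Placing the other coefficients in general position in about $K/2$ dimensions makes this event rare, while leaving about $K/2$ distinct values for the cancellation. Section S.5 gives the construction.

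## 5. Discussion

Theorem 1 gives the best accuracy available to any two-component extension of FGEM when independence and large separation are relaxed. It also shows that (3), which was adopted for computational reasons, is as informative as independence at the level of rates. Theorem 2(c) rules out the same conclusion for six or more components.

Our upper bounds concern statistical attainability. Algorithm 1 is not claimed to run in polynomial time or to adapt to $\Delta$ and $\gamma$. For $K\ge3$, we determine the order of the exponent in $K$, but not its exact value. Whether (3) suffices for $K=3,4,5$ is left open. Finally, the hard gates are not logistic, so a correctly specified logistic model may permit faster rates.

## Supplementary Materials

### S.1 *Two preliminary bounds*

For $j\le K$ and any vectors $v_1,\dots,v_j$,
$$E\Big\{1(W=k)\prod_{l\le j}(v_l^TX)^2\Big\}\gtrsim\prod_{l\le j}\|v_l\|^2.\tag{S1}$$
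Indeed, for a small constant $c$, the event that $|v_l^TX|<c\|v_l\|$ for some $l$ has probability at most $c_w/2$.

For all upper bounds we may assume that $r$ is below a small constant, since otherwise the zero estimator suffices. Put $J=2K+4$. Let $\mathcal F$ contain the functions
$$F(Y,v_1^TX,\dots,v_J^TX)\,1\{t_1\le v_0^TX\le t_2\},$$
where $F$ is a polynomial of degree at most $J$, the $v_i$ are $2s$-sparse, and infinite endpoints are allowed. The next lemma uses the standard combination of median-of-means and VC theory (Lugosi and Mendelson, 2019; Depersin, 2020).

**LEMMA 1:** *With probability at least $0.99$, $|\hat Ef-Ef|\le C(rEf^2)^{1/2}$ for all $f\in\mathcal F$.*

*Proof.* Consider the events "the block average of $f$ exceeds $t$," indexed by $(f,t)$. We count their patterns on $2N$ blocks, which contain at most $n$ points. We use the fact that $M$ polynomials of bounded degree in $k$ variables have at most $\{C(1+M/k)\}^k$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

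There are at most $e^{Cd}$ choices of supports. Given the supports, the indicators are determined by $2n$ linear forms in $O(s)$ variables. Given the indicators, the block events are determined by $2N$ polynomials of bounded degree in $O(s)$ variables. Since $n\le p$, there are at most $e^{C'd}$ patterns, with $C'$ independent of $C_0$.

By the inequality of Vapnik and Chervonenkis (1971), all empirical frequencies are within $1/4$ of their probabilities, except with probability $4e^{C'd-N/128}\le0.01$. For blocks of size $n_0\asymp1/r$, Chebyshev's inequality bounds the probability of exceeding $Ef+2(Ef^2/n_0)^{1/2}$ by $1/4$. Since $N$ is odd, the median does not exceed this value. Apply the same argument to $-f$. ∎

### S.2 *The directions missed by the quadratic restriction*

Let $K=2$, $g=g_1$, $\omega=\omega_1$ and $\delta=\beta_1-\beta_2$. Label $b$ so that $h_k=b_k-\beta_k$ satisfies $\max_k\|h_k\|=L(b,\beta)=:\ell$. Call two sequences of nonzero vectors *aligned* if the angle between their spans tends to zero.

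**LEMMA 2:** *Consider a sequence of models in $\mathcal P(\Delta,1)$ and candidates $b\in\mathcal B$, where $p,s,\Delta$ may vary. Suppose that $0<\ell=O(\Delta)$ and $\sup_{A\in\mathcal H}|E(q_b1_A)|=o(\ell\Delta)$. Along a subsequence, $\delta_b$ is aligned with $\delta$, and one of the following holds.*

*(i) $|E\{G_b1(v^TX\ge0)\}|\gtrsim\ell\Delta^2$ eventually, for every sequence $v$ aligned with $\delta$.*

*(ii) $h_2=\kappa h_1+o(\ell)$ for a fixed $\kappa>0$, $\operatorname{dist}(h_1,\operatorname{span}\delta)\gtrsim\ell$, and $|E\{G_b1(h_1^TX\ge0)\}|\gtrsim\ell\Delta^2$.*

*The implied constants may depend on the subsequence.*

*Proof.* Choose a three-dimensional space that contains $\delta,h_1,h_2$ and is supported on $2s$ coordinates. A $\Sigma$-orthonormal basis gives $Z\sim N(0,I_3)$ with
$$\delta^TX=\Delta a^TZ,\qquad h_k^TX=\ell u_k^TZ.$$
Pass to a subsequence on which $a,u_1,u_2$ and $\lambda=\ell/\Delta$ converge, and use the same symbols for the limits. Then
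$$a\ne0,\qquad (u_1,u_2)\ne(0,0),\qquad a':=a+\lambda(u_1-u_2)\ne0,$$
where $a'$ represents the limit of $\delta_b/\Delta$. We may also assume that $\Pr(W=1\mid Z=z)$ converges weak-* in $L^\infty$ to a function $\bar g$ with values in $[0,1]$. Its mean lies in $[c_w,1-c_w]$.

By (4), $E(q_b\mid Z=z,W=k)/(\ell\Delta)$ converges, coefficient by coefficient, to
$$Q_1=-(u_1^Tz)\{(a-\lambda u_2)^Tz\},\qquad Q_2=(u_2^Tz)\{(a+\lambda u_1)^Tz\}.$$
Hence $\bar gQ_1+(1-\bar g)Q_2$ has Gaussian integral zero on every half-space. A finite signed measure with this property has zero Fourier transform. Therefore
$$\bar gQ_1+(1-\bar g)Q_2=0\quad\text{almost everywhere}.\tag{S2}$$

If one $Q_k$ is the zero polynomial, so is the other, because $0<E\bar g<1$. Both can vanish only if $\lambda u_2=a=-\lambda u_1$. Exchanging the labels of $b$ would then give loss $o(\Delta)$, contradicting $\lambda>0$. Thus both are nonzero, and (S2) gives $Q_1Q_2\le0$ everywhere.

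If $\lambda=0$, this says $(u_1^Tz)(u_2^Tz)\ge0$ for all $z$. Hence $u_2=\kappa u_1$ with $\kappa>0$.

Suppose $\lambda>0$. A product of nonzero linear forms has constant sign only if its factors form proportional pairs. There are three possible pairings.

- If $u_1\parallel a-\lambda u_2$ and $u_2\parallel a+\lambda u_1$, both $u_k$ are parallel to $a'$, and hence to $a$.
- If $u_1\parallel a+\lambda u_1$ and $u_2\parallel a-\lambda u_2$, both are parallel to $a$.
- If $u_1\parallel u_2$ and $a-\lambda u_2\parallel a+\lambda u_1$, either both are parallel to $a$, or $u_2=-u_1$. The latter gives $Q_1=Q_2\ne0$, contradicting $Q_1Q_2\le0$.

For every $\lambda$, we conclude that $a'\parallel a$, that $Q_1=c(u_1^Tz)(a^Tz)$ with $c\ne0$, and that $Q_2$ is a negative multiple of $Q_1$. By (S2), $\bar g$ is a constant in $(0,1)$.

The last factor in the cubic identity (4) differs between the two labels by $\delta^TX$. Using (S2), the weak limit of $E(G_b\mid Z=z)/(\ell\Delta^2)$ is therefore
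$$\bar gQ_1\,a^Tz=c\bar g\,(u_1^Tz)(a^Tz)^2.$$
Its integral is nonzero on $\{u_1^Tz\ge0\}$ and on the complement.

If $u_1$ is not parallel to $a$, then $\lambda=0$ and (ii) follows. If $u_1\parallel a$, then (i) holds for $v=\pm\delta$. It extends to aligned $v$ by Cauchy–Schwarz: $E(G_b\mid X,W)$ has $L^2$ norm $O(\ell\Delta^2)$, and the corresponding half-spaces differ on an event of vanishing probability. ∎

### S.3 *Upper bounds in Theorem 1*

We treat both classes together, setting the tuning value $\gamma$ to zero in the pooled class. Work on the event of Lemma 1.

**Small separation.** For $u\in\mathcal V$,
$$E\{(Y-v^TX)u^TX\}=(\beta_1-v)^T\Sigma u+O(\Delta).$$
Thus $\beta_1$ is feasible in Step 1. Taking $u$ along $\beta_1-v$ shows that every feasible $v$ has loss $O(\sqrt r+\Delta)=O(\psi_0)$. From now on, $\Delta\ge r^{1/4}$.

**Localization.** The truth satisfies (5). Any $b\in\mathcal B$ satisfying (5) obeys
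$$E(\mu-\bar b^TX)^2=Eq_b+E(\delta_b^TX)^2/4\lesssim\Delta^2.$$
By (S1), $L(b,\beta)\lesssim\Delta$. This applies to $\tilde b$ as well. Since $G_b$ is polynomial in $b$ and symmetric in its labels, $E(G_b-G_{\tilde b})^2\lesssim\Delta^2$.

Apply Chebyshev's inequality to the second half of the sample, conditionally on the first. Outside a further event of probability $0.05$, the statistic in (7) is within $C(n^{-1/2}+\Delta\sqrt r)$ of $E(G_b1_{\tilde A})$, for all such $b$. In particular, the truth satisfies (7).

**The crossing restriction.** We have
$$\Pr(X\in S_b)\asymp\zeta,\qquad\sqrt{r\zeta}=\xi\zeta,\qquad\gamma\Delta\zeta\le\xi.$$
Unit projections of $X$ have bounded moments conditionally on $S_b$. The function in (6) therefore has second moment $O(\zeta)$, and its estimation error is $O(\xi\zeta)$.

At $(b,w)=(\beta,\omega)$, its mean is $E\{(g-\omega)\,\delta^TX\,u^TX\,1_{S_\beta}\}$. This is $O(\gamma\Delta\zeta^2)=O(\xi\zeta)$ under (2), and is zero in the pooled class. So the truth is feasible. Moreover, the output satisfies the population versions of (5)–(7), with larger constants. For (7), this means $|E(G_b1_{\tilde A})|\lesssim n^{-1/2}+\Delta\sqrt r$.

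**Error of a feasible point.** We claim that these population inequalities, with that of (5) for the pilot, imply
$$\ell\lesssim\frac{\sqrt r}\Delta+\frac1{\sqrt n\Delta^2}+\min\Big\{\xi,\frac{\sqrt r}{\Delta^2}\Big\}.\tag{S3}$$
Together with $\ell\lesssim\Delta$, this proves both upper bounds.

If no uniform constant works, there is a sequence of instances on which $\ell$ divided by the right side diverges. Then $\sqrt r=o(\ell\Delta)$, so Lemma 2 applies to $b$. Also $\sqrt r=o(\Delta^2)$.

The pilot contrast $\delta_{\tilde b}$ is aligned with $\delta$. Otherwise the angle would stay away from zero along a subsequence. There $L(\tilde b,\beta)\asymp\Delta$, and Lemma 2 applied to $\tilde b$ would give a contradiction.

In case (i), the population version of (7) gives $\ell\Delta^2\lesssim n^{-1/2}+\Delta\sqrt r$, a contradiction.

In case (ii), (5) gives $\ell\lesssim\sqrt r/\Delta^2$. It remains to show $\ell\lesssim\xi$. Write $h_k=h_k^\perp+\alpha_k\delta_b$, where $h_k^\perp$ is $\Sigma$-orthogonal to $\delta_b$. Then
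$$\alpha_k=O(1),\qquad\|h_1^\perp\|\asymp\ell,\qquad h_2^\perp=\kappa h_1^\perp+o(\ell).$$
The conditional mean of the residual in (6), given $X$, is
$$-\{gh_1^\perp+(1-g)h_2^\perp\}^TX+\{c'+(1-\alpha_1+\alpha_2)(g-\omega)\}\,\delta_b^TX,$$
where $c'$ does not depend on $X$. Multiply by $u^TX1_{S_b}$, with $u=h_1^\perp/\|h_1^\perp\|\in\mathcal V$, and take expectations.

The projections of $X$ on $h_1^\perp,h_2^\perp$ are independent of $\delta_b^TX$. Since $g+(1-g)\kappa\ge\min(1,\kappa)$, the first term contributes at most $-c\ell\zeta$ for some $c>0$. The term containing $c'$ contributes zero. The term containing $g-\omega$ contributes $O(\xi\zeta)$ under (2), and zero in the pooled class. Thus (6) gives $\ell\lesssim\xi$. This contradiction proves (S3). ∎

### S.4 *Lower bounds in Theorem 1*

Let $\phi$ be the standard normal density. For smooth $f$, put $\|f\|_R=\max_{j\le K+1}\sup_{|a|\le R}|f^{(j)}(a)|$. We use the following version of moment comparison (cf. Wu and Yang, 2020).

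**LEMMA 3:** *Let $\nu,\nu_0$ be probability measures on $[-R,R]$. If $|\int f\,d(\nu-\nu_0)|\le\Lambda\|f\|_R$ for all smooth $f$, then $\mathrm{KL}(\nu*\phi\,\|\,\nu_0*\phi)\le C\Lambda^2e^{CR^2}$.*

*Proof.* Take $f(a)=\phi(y-a)$. The two densities differ at $y$ by at most $C\Lambda(1+|y|+R)^{K+1}e^{R|y|}\phi(y)$. The second density is at least $e^{-R|y|-R^2/2}\phi(y)$. Integrate these bounds in $\mathrm{KL}\le\chi^2$. ∎

Take $\Sigma=I$. We apply Lemma 3 to conditional laws of $\mu$ given $X=x$. In each application, $\Lambda$ and $R$ depend on a Gaussian projection $Z$ of fixed dimension, and $R\lesssim(\Delta+\tau)\|Z\|$. For $\Delta$ and $\tau$ below a small constant, $e^{CR^2}$ times the density of $Z$ is at most a constant multiple of the $N(0,2I)$ density. We use this when averaging over $X$.

For $q\ge4k$, the sparse Varshamov–Gilbert bound gives at least $\exp\{ck\log(q/k)\}$ binary vectors of length $q$ and weight $k$, at mutual Hamming distance at least $k/2$ (Massart, 2007, Lemma 4.10). Apply it with $k=s-K$ on coordinates $K+1,\dots,p$, and normalize. This gives a set $\mathcal U$ of nonnegative unit vectors with mutual distances at least $1/2$ and $\log|\mathcal U|\gtrsim d$. We may take $|\mathcal U|\ge4$, since four disjoint supports are available.

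For any reference law $Q$, Fano's inequality bounds the error probability for identifying $u$ below by
$$1-\frac{n\max_u\mathrm{KL}(P_u\|Q)+\log2}{\log|\mathcal U|}.$$
Thus a family with pairwise losses $\gtrsim\tau$ and $\mathrm{KL}(P_u\|Q)\le c'r$, for small $c'$, forces risk $\gtrsim\tau$.

Let $D=\Delta x_1/2$ and $H=\tau u^Tx$. In this section, $Q$ has regression functions $\pm D$ with independent, equally likely labels. Each constant $c$ below is sufficiently small.

**The parametric term.** Use $H\pm D$ with equal weights. Convexity gives $\mathrm{KL}\le\tau^2/2$, so the risk is $\gtrsim\sqrt r$. This settles the case where $\Delta$ exceeds a small constant. Assume now that it does not.

**The contrast term.** Use $\pm(D+H)$ with equal weights and $\tau\le\Delta/4$. The derivative of $\{f(a)+f(-a)\}/2$ is at most $|a|\|f\|_R$ in absolute value. Hence $\Lambda\le|H|(|D|+|H|)$ and $\mathrm{KL}\lesssim\tau^2\Delta^2$. Take $\tau=c\min(\Delta,\sqrt r/\Delta)$.

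**The scalar term.** For small $t>0$, use $e^tD$ and $-e^{-t}D$, with constant first weight $1/(1+e^{2t})$. This model lies in $\mathcal P(\Delta,0)$. The first two conditional moments of $\mu$ are $0$ and $D^2$, for every $t$. Subtract the quadratic Taylor polynomial of $f$ at zero and differentiate in $t$. This gives $\Lambda\lesssim t|D|^3$, so $\mathrm{KL}\lesssim t^2\Delta^6$.

For $t=c\min\{1,1/(\sqrt n\Delta^3)\}$, Pinsker's inequality bounds the total variation between the two sample laws by $1/2$. The loss between the models is at least $t\Delta/2$. Hence the risk is $\gtrsim\min\{\Delta,1/(\sqrt n\Delta^2)\}$.

These three families have independent labels, so they give the lower bound $\psi_0$ for both classes.

**The dependence term.** Let $\gamma>0$, and use $H\pm D$ with the gate (8). By symmetry, $Eg_1=1/2$, and (2) holds. On $\{|H|\le\gamma|D|\}$, the integral of $f$ is $F(H)$, where
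$$F(h)=\tfrac12(1-h/D)f(h+D)+\tfrac12(1+h/D)f(h-D).$$
Its derivative is
$$F'(h)=\left[\frac{f'(h+D)+f'(h-D)}2-\frac{f(h+D)-f(h-D)}{2D}\right]-h\,\frac{f'(h+D)-f'(h-D)}{2D}.$$
The bracket is a trapezoidal-rule error, of size at most $D^2\|f\|_R/3$. The last term has size at most $|h|\|f\|_R$. Off this event, the weights are equal and the integral differs from $F(0)$ by at most $|H|\|f\|_R$. Therefore we may take
$$\Lambda=|H|D^2+H^2+|H|\,1\{|D|<|H|/\gamma\}.$$
Given $H$, the last event has probability $O\{|H|/(\gamma\Delta)\}$. It follows that
$$\mathrm{KL}(P_u\|Q)\lesssim\tau^2\Delta^4+\tau^4+\frac{\tau^3}{\gamma\Delta}\lesssim\tau^2\Delta^4+\frac{\tau^3}{\gamma\Delta}.$$
Take $\tau=c\min\{(\gamma\Delta r)^{1/3},\sqrt r/\Delta^2\}$ and apply Fano's inequality. ∎

### S.5 *Lower bounds in Theorem 2*

**LEMMA 4:** *For integers $T>\rho\ge1$, there are $v_1=0,v_2,\dots,v_T\in\mathbb R^\rho$ and $c_*>0$ with the following properties.*

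*(a) For every unit vector $\theta$, there is a measurably chosen set $I(\theta)\ni1$ of $T-\rho+1$ indices whose values $v_k^T\theta$ are mutually $c_*$-separated.*

*(b) If $\rho\ge2$ and $1\le j\le T-\rho$, there are bounded measurable functions $c_{jk}$ on the sphere, each with spherical mean zero, such that*
$$\sum_kc_{jk}(\theta)(v_k^T\theta)^i=1(i=j),\qquad0\le i\le T-\rho.\tag{S4}$$

*Proof.* For each forest with $\rho$ edges on $\{1,\dots,T\}$, the determinant of its edge differences $v_k-v_l$ is a nonzero polynomial in the vectors. Choose the vectors so that all these determinants are nonzero, and translate $v_1$ to zero.

If the $v_k^T\theta$ took at most $T-\rho$ values, their equalities would contain such a forest, forcing $\theta=0$. Now maximize the minimum separation over the admissible index sets. This maximum is continuous and positive on the sphere, which proves (a).

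For (b), Vandermonde inversion on $I(\theta)$ gives a bounded solution of (S4). The coordinates of its mean sum to zero. The means of bounded solutions of the homogeneous system form a subspace of $\mathbb R^T$. It suffices to show that any vector $q$ orthogonal to this subspace is constant, because we can then subtract a homogeneous solution with the same mean.

For any set $I$ of $T-\rho+2$ indices, the divided-difference weights
$$w_k(\theta)=\frac{1(k\in I)}{\prod_{l\in I\setminus\{k\}}(v_k-v_l)^T\theta}$$
solve the homogeneous system wherever defined. So does the bounded vector $\mathrm{sign}(q^Tw)\,w/\|w\|$, extended by zero. Orthogonality forces $q^Tw=0$ almost everywhere, and hence wherever $w$ is defined.

Since $\rho\ge2$, differences along distinct edges are not parallel. For $k,l\in I$, multiply $q^Tw=0$ by $(v_k-v_l)^T\theta$, and let $\theta$ approach a point where only this pair coincides. The limit gives $q_k=q_l$. ∎

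**Common setup.** Put $K_0=K-1$ for part (b) of the theorem, and $K_0=K-3$ for part (c). Let $\rho=\lceil K_0/2\rceil$ and $m=\lfloor K_0/2\rfloor$. Embed the $v_k$ in the first $\rho$ coordinates, and write $x_B$ for those coordinates of $x$. For $u\in\mathcal U$, define
$$z=u^Tx,\qquad\theta=x_B/\|x_B\|,\qquad a=\Delta\|x_B\|,\qquad y=\tau z/a.$$
Here $\Delta$ is a scale chosen below. Fix a small constant $y_0>0$, depending on $\gamma$.

In both constructions, two coefficients are $\pm\tau u$ and the others have the form $\Delta v_k$. Distinct $u\in\mathcal U$ therefore give loss at least $\tau/2$. We construct gates, and a reference law not depending on $u$, for which
$$\Lambda\lesssim\tau^2(1+z^2)\{a^m+1(|y|>y_0)\}.\tag{S5}$$
On null sets where a formula is undefined, set all gates to $1/K$.

**Construction for (b).** Take $T=K-1$ and the coefficients $\pm\tau u,\Delta v_2,\dots,\Delta v_T$. The reference mixing law gives mass $2/K$ to zero and mass $1/K$ to each $av_k^T\theta$, $k\ge2$.

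When $|y|\le y_0$, consider the $m+2$ nodes $\pm y$ and $v_k^T\theta$, $k\in I(\theta)\setminus\{1\}$. Their Lagrange weights for evaluation at zero satisfy
$$w_\pm=\frac12\prod_{k\in I(\theta)\setminus\{1\}}\frac{v_k^T\theta}{v_k^T\theta\mp y}=\frac12+O(y_0),\qquad w_k=O(y_0^2).$$
Set $w_k=0$ for the unused indices, and define
$$g_\pm=2w_\pm/K,\qquad g_k=(1+2w_k)/K.$$
When $|y|>y_0$, set all gates to $1/K$. The gates sum to one and are within $O(y_0)$ of $1/K$. For small $y_0$, they are positive and satisfy (2) and $\omega_k\ge c_w$.

On the first event, the interpolation remainder gives $\Lambda\lesssim\tau^2z^2a^m$. On the second, a symmetric Taylor expansion gives $\Lambda\le\tau^2z^2$. This proves (S5).

**Construction for (c).** Take $T=K-2$ and the coefficients $\pm\tau u,\Delta v_1,\dots,\Delta v_T$. Here $\rho\ge2$ and $T-\rho=m+1$. Put $\bar y=y1(|y|\le y_0)$, and define
$$g_\pm=\frac1K,\qquad g_k=\frac1K-\frac2K\sum_{\substack{2\le j\le m+1\\ j\text{ even}}}\{\bar y^j-E(\bar y^j\mid x_B)\}\,c_{jk}(\theta).$$
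These gates sum to one by (S4), and are again within $O(y_0)$ of $1/K$.

The perturbation $g_k-1/K$ has three properties.

- Its mean given $x_B$ is zero, so it is orthogonal to every polynomial in $x_B$.
- It is even in $z$, so it is orthogonal to $z$ and $zx_B$.
- Its mean given $(z,\|x_B\|)$ is zero, because the $c_{jk}$ have spherical mean zero. Thus it is orthogonal to $z^2$.

The remaining Gaussian coordinates are independent of $(x_B,z)$. Hence the perturbation is orthogonal to all polynomials in $X$ of degree at most two. This proves $\omega_k=1/K$, $E(X\mid W)=0$ and (3).

For the reference mixing law, give mass $1/K$ to each $av_k^T\theta$. Distribute the remaining mass $2/K$ according to the law of $a\bar y$ given $x_B$. This law is symmetric and does not depend on $u$.

Moving the model's atoms $\pm ay$ to $\pm a\bar y$ changes the integral of $f$ by at most $\tau^2z^21(|y|>y_0)\|f\|_R$. After this move, (S4) shows that the two mixing laws have equal moments through order $m+1$. Subtracting the Taylor polynomial of that order bounds the remaining difference by
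$$C\{\bar y^2+E(\bar y^2\mid x_B)\}\,a^{m+2}\|f\|_R\le C\tau^2(1+z^2)\,a^m\|f\|_R.$$
This proves (S5).

**Conclusion.** Given $z$, the event $|y|>y_0$ has probability $O\{(\tau|z|/\Delta)^\rho\}$. Lemma 3 and (S5) give
$$\mathrm{KL}(P_u\|Q)\le C_\gamma\tau^4\{\Delta^{2m}+(\tau/\Delta)^\rho\}.$$
Choose $\Delta=\tau^{\rho/(\rho+2m)}$. For even $K_0$, we have $2\rho m/(\rho+2m)=K_0/3$. For odd $K_0\ge3$, this ratio equals $(K_0^2-1)/(3K_0-1)\ge K_0/3$. The divergence is therefore at most $2C_\gamma\tau^{4+K_0/3}$.

Take $\tau=c_\gamma r^{3/(K_0+12)}$, with $c_\gamma$ small enough that (C2) and the smallness conditions of Section S.4 hold. Fano's inequality gives both lower bounds. ∎

### S.6 *Upper bounds in Theorem 2*

**Part (a).** We adapt the dimension reduction of Doss et al. (2023). Put $\Gamma=\sum_k\omega_k\beta_k\beta_k^T$. Under independence, $f_u=Y^2\{(u^TX)^2-1\}$ has mean $2u^T\Gamma u$ for unit $u$.

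Choose parameters $(\tilde\omega,\tilde\beta)$ satisfying (C2) whose matrix $\tilde\Gamma$ obeys
$$\sup_{u\in\mathcal V}|\hat Ef_u-2u^T\tilde\Gamma u|\le C\sqrt r.$$
By Lemma 1, the truth is feasible. Let $\Pi$ project onto the span of the $\tilde\beta_k$. Taking $u$ along $\beta_k-\Pi\beta_k$, which is $2s$-sparse, gives $c_w\|\beta_k-\Pi\beta_k\|^2\lesssim\sqrt r$.

Let $Z$ and $\theta_k$ be the coordinates of $\Pi X$ and $\Pi\beta_k$ in an orthonormal basis of this span. For a fresh observation and a Hermite polynomial $\mathrm{He}_\alpha$, Gaussian integration by parts gives
$$E\{Y^{|\alpha|}\mathrm{He}_\alpha(Z)\}=|\alpha|!\sum_k\omega_k\theta_k^\alpha.$$
By Chebyshev's inequality, the second half of the sample estimates all these moments with $|\alpha|\le2K$ to within $Cn^{-1/2}$, with probability at least $0.95$. Fit them to this tolerance with $K$ atoms $\hat\theta_l$ of norm at most $M_b$ and weights at least $c_w$.

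Integrating $\prod_l\|\theta-\hat\theta_l\|^2$ against the true and fitted measures gives $\min_l\|\theta_k-\hat\theta_l\|^{2K}\lesssim n^{-1/2}$ for each $k$. Exchanging the two measures gives the reverse bound. Adding the projection error proves (a).

**Part (b).** Expand $\prod_l(\mu-b_l^TX)^2$ in powers of $\mu$, and replace $\mu^j$ by $\mathrm{He}_j(Y)$. The resulting function $F_b\in\mathcal F$ satisfies $EF_b=E\prod_l(\mu-b_l^TX)^2$.

Choose $\hat P\in\mathcal Q_K(1)$ such that $|\hat EF_b-E_{\hat P}F_b|\le C\sqrt r$ for all coefficient arrays $b$ allowed by (C2). By Lemma 1, the truth is feasible with slack. The functions $b\mapsto E_PF_b$ lie in a finite-dimensional space, so the choice can be made from a countable dense family.

Let $\hat\beta$ be the coefficients of $\hat P$. Since $E_PF_\beta=E_{\hat P}F_{\hat\beta}=0$, both $E_PF_{\hat\beta}$ and $E_{\hat P}F_\beta$ are $O(\sqrt r)$. Applying (S1) under each law gives $L(\hat\beta,\beta)^{2K}\lesssim\sqrt r$. ∎
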